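# Offline Reinforcement Learning with Trajectory Data: A Short Proof of the Exponential Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A theorem of Jia, Rakhlin, Sekhari and Wei (2024) states that offline policy evaluation can require $2^{\Omega(H)}$ trajectories at horizon $H$, even when the $Q$-function is one of two known functions and the concentrability coefficient is $O(H^3)$. We give a self-contained proof of about one page, using an explicit family of MDPs, a likelihood that factorizes, and a union bound. The proof also improves the statement: the concentrability coefficient is at most $6$, the precision is constant, and the behavior policy is uniform.

We add two complements. First, the same method gives the lower bound with *all-policy* concentrability $16H$ when the behavior policy is unknown. Second, the two improvements cannot be combined: with a known behavior policy and polynomial all-policy concentrability, $\exp(O(\sqrt H\log H))$ trajectories suffice.

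## 1 Introduction

Offline policy evaluation (OPE) asks for the value of a policy $\pi_e$, given data logged by another policy $\pi_b$. Two assumptions are standard when the state space is large. *Realizability* places the $Q$-function of $\pi_e$ in a small known class $\mathcal F$. *Concentrability* bounds how much more often $\pi_e$ visits a state-action pair than $\pi_b$ does.

Foster et al. (2022) proved that these assumptions do not ensure efficient learning from isolated transitions. Jia et al. (2024) extended the negative answer to complete trajectories. Their main result, Theorem 4.2 in the arXiv version, is the following. For $\varepsilon\le 1/15$ and horizon $H$, there is a class of realizable problems with $|\mathcal F|=2$ and concentrability $O(H^3)$ on which expected error $\varepsilon/(16H)$ requires $2^{\Omega(H)}$ trajectories.

Their proof has three stages. They first prove a general lower bound in terms of *aggregated concentrability*, using block MDPs, a $\chi^2$ computation and hypergeometric tail bounds. They then build a model whose aggregated concentrability is exponential. Finally, they replicate its layers and simulate trajectories from isolated transitions. This suggests a question:

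> *Can the hardness of trajectory data be read off directly from one small example?*

We show that it can (Theorem 1). Two observations shorten the argument.

- Only $\pi_e$ has to be covered. The reward that reveals the answer can therefore sit at a state that $\pi_e$ never visits, and a single layer of hidden branching is enough.
- The hidden information can be a key with independent coordinates. Outside an unlikely event, no coordinate enters the likelihood twice, and the averaged likelihoods of the two hypotheses are exactly equal. No divergence has to be estimated.

The abstract of the conference version of Jia et al. poses the problem for all-policy concentrability, and their result is also quoted in that form (Zhao and Qin, 2026). Theorem 2 proves that form by the same method. Each of Theorems 1 and 2 implies the statement above on its own.

| Result | Concentrability | Precision | Behavior policy | Trajectories needed |
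|---|---|---|---|---|
| Jia et al., Theorem 4.2 | $O(H^3)$ for $\pi_e$ | $\varepsilon/(16H)$ | may depend on the instance | $2^{\Omega(H)}$ |
| Theorem 1 | $6$ for $\pi_e$ | below $1/6$ | uniform | more than $2^{\lfloor H/2\rfloor-4}$ |
| Theorem 2 | $16H$ for all policies | below $1/4$ | depends on the instance | more than $2^{H-3}$ |

The examples use the planted subsets of Foster et al. (2022), and the resampling action and decaying chain of Jia et al. (2024). The construction closest to our first example is a lower bound for policy optimization by Liu, Snyder and Wei (2026). Appendix A details these debts.

## 2 Preliminaries

### 2.1 Markov Decision Process

An MDP has a finite state space with disjoint layers $\mathcal X_1,\dots,\mathcal X_H$, actions $\{\mathfrak a_1,\mathfrak a_2\}$, an initial distribution $\rho$ on $\mathcal X_1$, a transition kernel $T$ from each layer to the next, and rewards in $[-1,1]$. When consecutive layers are copies of one set, an action *keeps* a state if it leads to the copy of that state in the next layer. We write $[N]=\{1,\dots,N\}$.

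Policies are Markov and may be randomized. For a policy $\pi$, let $d_h^\pi(x)$ and $d_h^\pi(x,a)$ be the probabilities of $x_h=x$ and of $(x_h,a_h)=(x,a)$. The evaluation policy $\pi_e$ always plays $\mathfrak a_1$. For $x\in\mathcal X_h$, let $Q^{\pi_e}(x,a)$ be the expectation of $r_h+\dots+r_H$ when $a$ is played at $x$ and $\pi_e$ is followed afterwards. The value to be estimated is
$$V=\mathbb E_{x\sim\rho}\,Q^{\pi_e}(x,\mathfrak a_1).$$

### 2.2 Offline RL Preliminaries

An OPE problem consists of an MDP, the policy $\pi_e$, a behavior policy $\pi_b$, and a class $\mathcal F$ of $[-1,1]$-valued functions of $(x,a)$. It is *realizable* if $Q^{\pi_e}\in\mathcal F$. With the convention $0/0=0$, the concentrability coefficients are
$$
\mathsf C(\pi)=\max_{h,x,a}\frac{d_h^{\pi}(x,a)}{d_h^{\pi_b}(x,a)},
\qquad
\mathsf C_{\rm all}=\sup_\pi \mathsf C(\pi).
$$

The learner knows the state and action spaces, $\pi_e$ and $\mathcal F$. It receives a dataset $D$ of $n$ independent trajectories $(x_1,a_1,r_1,\dots,x_H,a_H,r_H)$ generated by $\pi_b$, and returns $\widehat V$. Its *error* is $\mathbb E|\widehat V-V|$. The learner may be randomized and tailored to the class of problems. In particular, it knows $\pi_b$ whenever the whole class shares one behavior policy.

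### 2.3 A Two-Point Lemma

Our problems are indexed by a sign $\theta\in\{-1,+1\}$ and a *key* $k$ from a finite set. They share their state space and $\mathcal F$, and their datasets take finitely many values. Let $P_{\theta,k}$ be the law of $D$, and let $P_\theta=\mathbb E_kP_{\theta,k}$ for a uniformly random key. We use the following form of the method of Le Cam (1973).

**Lemma 1.** *Suppose that problem $(\theta,k)$ has value $\theta v$, where $v>0$. Suppose that a set $G$ of datasets satisfies $P_{+1}(G)\ge 1/2$, and $P_{+1}(D)=P_{-1}(D)$ for all $D\in G$. Then every learner has error at least $v/2$ on some problem.*

**Proof.** Given $D$, the law of $\widehat V$ does not depend on $(\theta,k)$. The error averaged over $(\theta,k)$ is therefore at least
$$
\frac12\sum_{D\in G}P_{+1}(D)\,\mathbb E\Big[\,|\widehat V-v|+|\widehat V+v|\;\Big|\;D\Big]\ \ge\ v\,P_{+1}(G)\ \ge\ \frac v2.\qquad\blacksquare
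$$

## 3 Main Lower Bounds for Offline Policy Evaluation

### 3.1 Trajectory Data

**Theorem 1.** *For every $H\ge2$ there is a class of realizable OPE problems of horizon $H$ with a common function class of size two, the uniform behavior policy, and $\mathsf C(\pi_e)\le6$. Every learner using $n\le 2^{\lfloor H/2\rfloor-4}$ trajectories has error at least $1/6$ on some problem in this class.*

Since $\varepsilon/(16H)<1/6$, this implies Theorem 4.2 of Jia et al. (The case $H=1$ is trivial: take one state with an unknown reward $\pm1$.) The class is as follows.

**Example 1.** Let $m=\lfloor H/2\rfloor$ and $N=4^m$. Fix $\theta\in\{-1,+1\}$ and $k\in[3]^N$.

- **States.** Layers $1,\dots,m$ are copies of $[N]\times[3]$. The state $(i,c)$ has *index* $i$, and it is *marked* if $c=k_i$. Layers $m+1,\dots,H$ are copies of $\{-1,0,+1\}$.
- **Initial distribution.** The first state is uniform among the $N$ marked states.
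- **Layers $h<m$.** Action $\mathfrak a_1$ keeps the state. Action $\mathfrak a_2$ resamples it uniformly from $[N]\times[3]$.
- **Layer $m$.** Under either action, a marked state moves to $\theta$. An unmarked state moves to $-\theta$ or to $0$, with probability $1/2$ each.
- **Layers $m<h<H$.** Both actions keep the state, except that $\mathfrak a_2$ moves $0$ to a uniform element of $\{-1,+1\}$.
- **Rewards.** Only layer $H$ pays. Under either action, the states $\pm1$ pay $\pm1/3$ and the state $0$ pays $\theta$.

The example rests on two properties of layer $m$. Marked and unmarked states have the same value,
$$
\frac\theta3=\frac12\Big(-\frac\theta3\Big)+\frac12\,\theta, \tag{1}
$$
so the $Q$-function says nothing about the key. Also, a state that is marked with probability $1/3$ has a uniform successor, whatever $\theta$ is:
$$
\frac13\,\delta_\theta+\frac23\cdot\frac{\delta_{-\theta}+\delta_0}{2}=\mathrm{Uniform}\{-1,0,+1\}. \tag{2}
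$$
The first half of the episode separates layer $m$ from the initial state, which the learner knows to be marked. The second half hides the reward at $0$. Appendix B gives the proof.

### 3.2 Admissible Data

An *admissible* sample consists of one independent tuple $(x_h,a_h,r_h,x_{h+1})$ for each $h<H$, with $(x_h,a_h)\sim d_h^{\pi_b}$. Such a sample can be cut out of $H-1$ independent trajectories. Theorem 1 therefore also gives the other main lower bound of Jia et al., their Theorem 4.1.

**Corollary 1.** *On the class of Theorem 1, error at most $1/15$ requires more than $2^{\lfloor H/2\rfloor-4}/H$ admissible samples.*

### 3.3 All-Policy Concentrability

In Example 1, a policy that resamples once and then plays $\mathfrak a_1$ is poorly covered. The next theorem covers every policy. Its behavior policy varies with the instance, which the statement of Jia et al. allows.

**Theorem 2.** *For every $H\ge1$ there is a class of realizable OPE problems of horizon $H$ with a common function class of size two and $\mathsf C_{\rm all}\le16H$. Every learner using $n\le2^{H-3}$ trajectories has error at least $1/4$ on some problem in this class.*

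**Example 2.** Let $N=H4^H$, $q=1/(4H)$ and $v_h=(1-2q)^{H-h}\in[1/2,1]$.

- **States.** Each layer has $N$ *live* states and two *signs* $\pm1$. The key gives each live state in layers $1,\dots,H-1$ a type, *stop* or *go*.
- **Initial distribution.** The first state is uniform among the live states of layer $1$.
- **Transitions.** Both actions keep a sign. Let $U$ be uniform on the live states of the next layer, and let $B(v)$ be the distribution on its signs with mean $v$. From a live state in layer $h<H$, action $\mathfrak a_2$ leads to $B(0)$. Action $\mathfrak a_1$ leads to
$$
B(\theta v_h)\ \text{ at a stop state},\qquad
\frac{q\,B(-\theta v_h)+(1-2q)\,U}{1-q}\ \text{ at a go state}.
$$
- **Rewards.** Only layer $H$ pays. Under either action, a sign $x$ pays $x$ and a live state pays $\theta$.
- **Behavior policy.** It plays $\mathfrak a_1$ with probability $q$ at stop states, $1-q$ at go states, and $1/2$ elsewhere.

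Under $\pi_b$, the exits $B(\theta v_h)$ and $B(-\theta v_h)$ each receive weight $q$, so their dependence on $\theta$ cancels when the type is unknown. Coverage holds because $\pi_b$ stays live almost as long as any policy can. Appendix C gives the proof.

## 4 Upper Bound

One might hope for a single example with both a known behavior policy and polynomial all-policy concentrability. The next result rules this out. It is not used in the lower bounds.

**Theorem 3.** *Consider realizable OPE problems with finite $\mathcal F$, known $\pi_b$, and $\mathsf C_{\rm all}\le C$. For $\varepsilon,\delta\in(0,1)$, some estimator satisfies $|\widehat V-V|\le\varepsilon$ with probability at least $1-\delta$ using*
$$
n=O\!\left(\frac{H^2\,C^{4\lceil\sqrt H\rceil}}{\varepsilon^2}\,\log\frac{2H|\mathcal F|}{\delta}\right)
$$
*trajectories.*

The estimator takes values in $[-1,1]$, so the choice $\delta=\varepsilon$ gives expected error at most $3\varepsilon$. If $C$, $1/\varepsilon$ and $\log|\mathcal F|$ are polynomial in $H$, then $n=\exp(O(\sqrt H\log H))$.

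The proof, in Appendix D, cuts the episode into about $\sqrt H$ windows of length about $\sqrt H$. Importance weighting costs a factor $C$ per step inside a window. Concentrability costs a factor $C$ per window.

## 5 Conclusion

The exponential lower bound for trajectory data follows from identities (1) and (2) and a union bound. We close with two comparisons to the original argument.

**Role of State Aggregation.** In Example 1, the class $\mathcal F$ does not distinguish the states of layer $m$. If they are merged according to the data distribution, $\pi_e$ appears to reach $0$ with probability close to $1/3$, although it never does. This is the obstruction identified by Jia et al., but the proof does not need their theory of it. We do not reprove their general bounds in terms of aggregated concentrability or their generic reduction.

**Dependence on the Horizon.** The replicated MDPs of Jia et al. share one behavior policy and have horizon $(H-1)K+1$, where $K$ is the number of copies of each layer. In the arXiv version, the proof of their Theorem E.1 bounds the simulation error by $2nH2^{-K+1}$, but the factor $n$ is absent from the bound later used to choose $K$. If this factor is kept, $n=2^{\Omega(H)}$ calls for $K=\Omega(H)$. The argument then yields a bound exponential in the square root of the actual horizon, which is consistent with Theorem 3. In Theorems 1 and 2, $H$ is the actual horizon.

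## A Related Works

**Lower Bounds with Isolated Transitions.** Chen and Jiang (2019) conjectured that realizability and concentrability are insufficient for offline RL. Foster et al. (2022) proved this by hiding a subset among many states of equal value and balancing the values with an unobserved reward. Layer $m$ of Example 1 is a symmetric version of their device.

**Lower Bounds with Trajectories.** The keep-or-resample layers of Example 1 come from the Replicator of Jia et al. (2024). Liu, Snyder and Wei (2026) already apply that idea to a constant-depth instance with a hidden partition and a birthday bound. They obtain an exponential lower bound under constant single-policy coverage. Their theorem concerns policy optimization with four candidate functions and Bellman completeness, whereas ours concerns the evaluation of a given covered policy. Jajoo (2026) uses resets to erase information in an OPE lower bound for partially observed models with history-dependent logging.

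Example 2 shares a mechanism with Example 1 of Jia et al.: the data mass on a chain roughly halves at each layer, while the aggregated chain loses only an $O(1/H)$ fraction. Here the discrepancy comes from the action probabilities at the current state, which is why no replication is needed. The hidden type acts like an unobserved confounder drawn afresh at each step (see Bruns-Smith, 2021), although the MDP is fully observed.

**Upper Bounds.** Trajectories permit polynomial sample complexity when the values of all policies are linearly realizable (Tkachuk et al., 2024, 2026), or those of a suitable family of policies (Zhao and Qin, 2026). Theorem 3 assumes realizability only for $\pi_e$. Its estimator combines pairwise comparison of candidates (Xie and Jiang, 2021), sign-weighted Bellman residuals (compare P. Liu et al., 2025), and multi-step importance weights (Precup et al., 2000).

## B Proof of Theorem 1

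Take the MDPs of Example 1, with $\pi_b$ uniform.

**Realizability.** In layers $h>m$ we have $Q^{\pi_e}(\pm1,\cdot)=\pm1/3$ and $Q^{\pi_e}(0,\mathfrak a_1)=\theta$. The remaining entry $Q^{\pi_e}(0,\mathfrak a_2)$ is $0$ for $h<H$ and $\theta$ for $h=H$. By (1), $Q^{\pi_e}$ equals $\theta/3$ throughout layer $m$, and hence throughout all earlier layers. Thus $Q^{\pi_e}$ is a function $f_\theta$ that does not depend on $k$. We take $\mathcal F=\{f_{-1},f_{+1}\}$ and note that $V=\theta/3$.

**Concentrability.** In a layer $h\le m$, the state under $\pi_e$ is uniform on the $N$ marked states. Its law under $\pi_b$ is a mixture of this distribution and the uniform distribution on all $3N$ states. Hence $d_h^{\pi_b}(x)\ge d_h^{\pi_e}(x)/3$.

In particular, under $\pi_b$ the state $x_m$ is marked with probability at least $1/3$. So for $h>m$ we have $d_h^{\pi_b}(\theta)\ge1/3$, and $\theta$ is the only state that $\pi_e$ visits in these layers. The choice of action costs another factor of $2$, giving $\mathsf C(\pi_e)\le6$.

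**Most datasets are good.** Write $x_h^t$ for the state of trajectory $t$ in layer $h$. Call $D$ *good* if no trajectory has $x_H^t=0$ and the $2n$ states $x_1^t,x_m^t$, $t\in[n]$, have distinct indices.

Fix $(\theta,k)$. A trajectory is never resampled in layers $h<m$ with probability $2^{1-m}$. It ends at $0$ only if it plays $\mathfrak a_1$ in all layers $m<h<H$. There are at least $m-1$ such layers, so this has probability at most $2^{1-m}$. Given that every trajectory is resampled before layer $m$, the $2n$ indices are independent and uniform on $[N]$. For $n\le2^{m-4}$, a union bound gives
$$
P_{\theta,k}(D\text{ is not good})\ \le\ 2n\cdot2^{1-m}+\binom{2n}{2}\frac1N\ \le\ \frac14+\frac1{128}\ <\ \frac12 .
$$

**Good datasets do not reveal $\theta$.** The parameters $(\theta,k)$ affect only the initial distribution, the transition out of layer $m$, and the reward at $0$. A good dataset never collects that reward. Its likelihood is therefore
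$$
P_{\theta,k}(D)=c(D)\prod_{t=1}^n\rho_k(x_1^t)\;T_{\theta,k}(x_{m+1}^t\mid x_m^t),
$$
where $c(D)$ depends on neither $\theta$ nor $k$.

Each of the $2n$ factors in the product depends on $k$ through one coordinate $k_i$, where $i$ is the index of $x_1^t$ or of $x_m^t$, respectively. These indices are distinct, so the factors are independent when $k$ is uniform. Each factor $\rho_k(x_1^t)$ has mean $1/(3N)$. By (2), each transition factor has mean $1/3$. Hence
$$
P_\theta(D)=c(D)\,(9N)^{-n}\qquad\text{for both values of }\theta .
$$
Lemma 1, with $v=1/3$ and $G$ the set of good datasets, completes the proof. $\blacksquare$

## C Proof of Theorem 2

Take the problems of Example 2.

**Realizability.** A sign $x$ has value $x$ under both actions. A live state in layer $H$ has value $\theta=\theta v_H$ under both actions. At a live state in layer $h<H$, action $\mathfrak a_2$ has value $0$, and we claim that $\mathfrak a_1$ has value $\theta v_h$. This is immediate at a stop state. At a go state, backward induction and $(1-2q)v_{h+1}=v_h$ give
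$$
\frac{-q\,\theta v_h+(1-2q)\,\theta v_{h+1}}{1-q}=\theta v_h .
$$
Thus $Q^{\pi_e}$ depends only on $\theta$, and we let $\mathcal F$ consist of its two possibilities. The value is $V=\theta v_1$, with $v_1\ge1/2$.

**Concentrability.** Under any policy, all live states in a layer are equally likely. Let $\gamma_h$ be the fraction of live states in layer $h$ that have type go. Given that $x_h$ is live, the probability that $x_{h+1}$ is live equals $\gamma_h(1-2q)$ under $\pi_b$. It is at most $\gamma_h(1-2q)/(1-q)$ under any policy $\pi$. For live $x$, it follows that
$$
d_h^\pi(x)\le(1-q)^{-H}d_h^{\pi_b}(x)\le\tfrac43\,d_h^{\pi_b}(x).
$$
Since $\pi_b$ gives each action probability at least $q$, the state-action ratio at live states is at most $4/(3q)$.

No policy visits a sign in layer $1$. In a later layer, every pair of a sign and an action has $d_h^{\pi_b}(x,a)\ge q/4$, because the first action is $\mathfrak a_2$ with probability at least $q$. Hence $\mathsf C_{\rm all}\le4/q=16H$.

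**Most datasets are good.** Call $D$ *good* if no trajectory is live in layer $H$ and no two trajectories share a live state. Under a uniform key, the $\gamma_h$ are independent with mean $1/2$. A trajectory is therefore live in layer $H$ with probability at most $\mathbb E\prod_{h<H}\gamma_h=2^{1-H}$. For any key, two trajectories share a live state in a given layer with probability at most $1/N$. For $n\le2^{H-3}$,
$$
P_\theta(D\text{ is not good})\ \le\ n2^{1-H}+\binom n2\frac HN\ \le\ \frac14+\frac1{128}\ <\ \frac12 .
$$

**Good datasets do not reveal $\theta$.** In the likelihood of a good dataset, the only factors involving $(\theta,k)$ are the terms $\pi_b(a\mid x)\,T(x'\mid x,a)$ for steps taken from live states $x$. Each depends on the key only through the type of $x$. These states are distinct, so the factors are independent under a uniform key.

As a function of $x'$, the mean of such a factor is $\frac12B(0)$ when $a=\mathfrak a_2$. When $a=\mathfrak a_1$, it is
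$$
\tfrac12\,q\,B(\theta v_h)+\tfrac12\big(q\,B(-\theta v_h)+(1-2q)\,U\big)=q\,B(0)+\big(\tfrac12-q\big)U .
$$
Neither mean depends on $\theta$, so $P_{+1}(D)=P_{-1}(D)$. Lemma 1 with $v=v_1$ completes the proof. $\blacksquare$

## D Proof of Theorem 3

**Setup.** Let $m=\lceil\sqrt H\rceil$. Choose $1=h_1<\dots<h_{J+1}=H+1$ with $J\le m$ and $h_{j+1}-h_j\le m$. Write $y_j=x_{h_j}$ and $f(x)=f(x,\mathfrak a_1)$, with the convention $f(y_{J+1})=0$. Let $f^\star=Q^{\pi_e}$. Let $\pi_j$ follow $\pi_b$ before layer $h_j$ and $\pi_e$ from then on.

Since $\mathsf C_{\rm all}\le C$, every state $x$ reachable by some policy is reachable by $\pi_b$. Comparing $\pi_b$ with its modification that always plays $\mathfrak a_1$ at $x$ gives $\pi_b(\mathfrak a_1\mid x)\ge1/C$. Hence
$$
W_j=\prod_{h_j\le h<h_{j+1}}\frac{\mathbb I\{a_h=\mathfrak a_1\}}{\pi_b(\mathfrak a_1\mid x_h)}
$$
is at most $C^m$, and it is the likelihood ratio of $\pi_j$ to $\pi_b$ for the trajectory up to $y_{j+1}$.

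**Algorithm.** For $j\in[J]$ and $f,f'\in\mathcal F$, define
$$
Z_j(f,f')=W_j\,\operatorname{sgn}\big(f(y_j)-f'(y_j)\big)\Big(f(y_j)-\sum_{h_j\le h<h_{j+1}}r_h-f(y_{j+1})\Big).
$$
The *score* of $f$ is the largest empirical mean of $Z_j(f,f')$ over all $j$ and $f'$. Choose $\widehat f$ with the smallest score, and return the empirical mean of $\widehat f(x_1)$.

**Analysis.** Fix $f\in\mathcal F$. Put $g=f-f^\star$ and $e_j(f)=\mathbb E^{\pi_b}|g(y_j)|$, so that $e_{J+1}(f)=0$. The Bellman equation for $f^\star$ gives
$$
z_j(f,f'):=\mathbb E^{\pi_b}Z_j(f,f')=\mathbb E^{\pi_j}\Big[\operatorname{sgn}\big(f(y_j)-f'(y_j)\big)\big(g(y_j)-g(y_{j+1})\big)\Big].
$$
In particular, $z_j(f^\star,f')=0$. The state $y_j$ has the same law under $\pi_j$ and $\pi_b$, and $\mathsf C(\pi_j)\le C$. Therefore
$$
z_j(f,f^\star)\ \ge\ e_j(f)-C\,e_{j+1}(f). \tag{3}
$$

Let $\eta=\varepsilon/(4mC^m)$, and note that $|Z_j(f,f')|\le(m+2)C^m$. For the stated $n$, Hoeffding's inequality and a union bound show that, with probability at least $1-\delta$, the empirical means of all $Z_j(f,f')$ and all $f(x_1)$ are within $\eta$ of their expectations.

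On this event the score of $f^\star$ is at most $\eta$, and hence so is the score of $\widehat f$. It follows that $z_j(\widehat f,f^\star)\le2\eta$ for every $j$. By (3),
$$
e_j(\widehat f)\le2\eta+C\,e_{j+1}(\widehat f),\qquad\text{so}\qquad e_1(\widehat f)\le2\eta\,mC^m=\frac\varepsilon2 .
$$
Finally, $|\widehat V-V|\le\eta+e_1(\widehat f)\le\varepsilon$. $\blacksquare$
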